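\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dom}{\operatorname{dom}}

\title{\bf Uniqueness of the smooth steering control for a class of systems with persistent memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the wave equation is controllable, a smooth target which satisfies all the compatibility conditions can be reached by a boundary control of class $C_c^\infty$ in time.

We prove that for a class of viscoelastic systems no such target can be reached in this way, except zero. In fact, the final position and velocity determine a $C_c^\infty$ control uniquely, however long the control time. The class is defined by two conditions on the Laplace transform of the kernel. It contains the kernels $-a(1+t)^{-\alpha}$, $a,\alpha>0$, and every exponential polynomial for which the system is not a telegraph equation. For these exponential polynomials, for a string of length $\pi$ and for $T>2\pi$, the least $L^2$ norm of an $H^k_0$ steering control grows like $e^{\Theta(k\log k)}$.
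\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb R^d$ be a bounded region with smooth boundary, and consider
\begin{equation}\label{eq}
\begin{cases}
w''(x,t)=\Delta w(x,t)+\int_0^tM(t-s)\Delta w(x,s)\dd s\,,\qquad w=f\ \text{ on }\partial\Omega\,,\\
w(x,0)=0\,,\quad w'(x,0)=0\,.
\end{cases}
\end{equation}
The \emph{string} is the case $\Omega=(0,\pi)$, $w(0,t)=f(t)$, $w(\pi,t)=0$. The kernel $M$ is real, exponentially bounded, and of class $H^2$ on bounded intervals. The state $(w,w')\in C([0,T];L^2(\Omega)\times H^{-1}(\Omega))$ depends continuously on $f\in L^2(0,T;L^2(\partial\Omega))$, and the string is exactly controllable in this state space if $T>2\pi$, see~\cite{Book}.

Let $A=-\Delta$ with domain $H^2(\Omega)\cap H^1_0(\Omega)$, and let $\mathcal D=\bigcap_j\dom A^j$. A target $(\xi,\eta)$ for $(w(T),w'(T))$ will be called \emph{regular} if it belongs to $\mathcal D\times\mathcal D$. Pairs of eigenfunctions, or of test functions, are regular. Pandolfi and Triulzi~\cite{PT} proved for the string that one more derivative of the target gives one more derivative of a steering control. We ask whether a regular target has an infinitely differentiable steering control.

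The answer is expressed in terms of
\[
\mu(\lambda)=\frac{\lambda^2}{1+\hat M(\lambda)}\,,
\]
where the hat denotes the Laplace transform. We use two assumptions.
\begin{itemize}
\item[(A1)] $\lambda\hat M(\lambda)$ extends to a bounded holomorphic function outside a half strip $\Pi_c=\{\re\lambda\le c,\ |\im\lambda|\le c\}$.
\item[(A2)] The meromorphic continuation of $\mu$ along some path in $\mathbb C$ has a pole. It is enough that some branch of $1+\hat M$ vanish at a point $\lambda\ne0$.
\end{itemize}

\begin{theorem}\label{T1}
Assume {\rm (A1)} and {\rm (A2)}. Let $T>0$ and let $f$ steer~\eqref{eq} to a regular target at time $T$. Then $f=0$ in each of the following cases:
\begin{enumerate}
\item $f\in C_c^\infty(0,T;L^2(\partial\Omega))$;
\item the system is the string, $f\in L^2(0,T)$ vanishes near $T$, and its extension by zero is of class $C^\infty$ near each of the instants $T-2\pi n$, $n\ge1$.
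\end{enumerate}
In particular, no nonzero regular target has a $C_c^\infty$ steering control, and any target has at most one.
\end{theorem}

Statement~2 locates the unavoidable singularity: it is emitted at an instant whose echo returns to the controlled end exactly at time $T$.

Next we measure the energy required by $k$ derivatives. For a given target, put
\[
E_k=\inf\left\{\|f\|_{L^2}\,:\ f\text{ is a steering control of class }H^k_0\text{ on }(0,T)\right\},\qquad\inf\emptyset=+\infty\,.
\]
If $M$ is an exponential polynomial, then $\mu=p/q$ with $p$, $q$ monic and coprime, of degrees $N+2$ and $N$. Assumption (A1) holds, and (A2) means $N\ge1$. If $N=0$ the memory is only apparent, since~\eqref{eq} is then a telegraph equation $w''+aw'+bw=\Delta w$.

\begin{theorem}\label{T2}
Let $M$ be an exponential polynomial with $N\ge1$, and fix a nonzero regular target. Put $\theta=N/2$ if $N\le2$ and $\theta=2/(N^2+3N)$ if $N\ge3$. The following estimates hold for $k\ge1$, with $C$ independent of $k$:
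\begin{enumerate}
\item for every $\Omega$ and $T>0$, we have $E_k\ge C^{-k}k^{\theta k}$;
\item for the string and $T>2\pi$, we have $E_k\le C^kk^{Nk/2}$.
\end{enumerate}
\end{theorem}

So, in the setting of statement~2, every finite order of regularity is attained, but no control has all of them. The standard linear solid $M(t)=-ae^{-bt}$, $0<a<b$, has $N=1$, and $\log E_k=\frac12k\log k+O(k)$. For $N\ge3$ we obtain the order $k\log k$ of $\log E_k$, but not the sharp constant.

Finally, (A2) cannot be replaced by the requirement that~\eqref{eq} is not a telegraph equation.

\begin{theorem}\label{T3}
Let $f\in C_c^\infty(0,T)$ be real and nonzero. There is a real kernel $M$, entire of exponential type, such that {\rm (A1)} holds, $\mu$ is not a polynomial, and $f$ steers the string to a regular target.
\end{theorem}

The three theorems are proved in Sections~\ref{S2}, \ref{S3} and~\ref{S4}. The Remark at the end of Section~\ref{S2} verifies (A1) and (A2) for power laws and for the Prony series of viscoelastic solids.

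Some comments on earlier work are in order. If $M=0$ and the wave equation is controllable in a time less than $T$, the method of Ervedoza and Zuazua~\cite{EZ} gives a $C_c^\infty$ control for every regular target, so that $E_k$ is bounded. For systems with memory, the closest result we know is due to Pandolfi~\cite{P17}. He extends~\cite{PT} to regions of $\mathbb R^d$ and to $H^2_0$ controls, and shows that for $k\ge3$ \emph{some} controls in $H^k_0$ lead outside $\dom A^{k/2}\times\dom A^{(k-1)/2}$. This does not exclude any target. His obstruction is essentially the first nontrivial condition in Lemma~\ref{Lmom} below, and our point is that all these conditions together leave only $f=0$.

Zeros of the transformed kernel were used by Ivanov and Pandolfi~\cite{IP} to disprove controllability \emph{to rest}, see also~\cite{RS}. There the solution is prescribed for all $t\ge T$, while here it is prescribed at one instant. The idea of continuing analytically a generating function of moments comes from the work on polynomial and rational moment problems, see~\cite{Pak,PRY}. Step~3 in Section~\ref{S21} is a local variant of P\'olya's theorem on composite entire functions~\cite{Pol}.

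\section{The proof of Theorem~\ref{T1}}\label{S2}

Controls are extended by zero outside $(0,T)$. The index $\nu$ takes the values $0$ and $1$, and the constant $C$ may change from line to line. To a control $f$ we associate the entire function
\[
F(\lambda)=\int_0^Te^{\lambda t}f(T-t)\dd t=e^{\lambda T}\hat f(\lambda)\,.
\]
By (A1), outside a large half strip the function $\kappa(\lambda)=\lambda(1+\hat M(\lambda))^{-1/2}$ is holomorphic, $\kappa^2=\mu$, and $\kappa(\lambda)-\lambda$ is bounded. By Rouch\'e's theorem, $\kappa$ has a holomorphic inverse $\Lambda$ outside a larger half strip. We enlarge $c$ so that both functions are holomorphic near the closure of $\mathbb C\setminus\Pi_c$, and
\begin{equation}\label{bdd}
\kappa(\lambda)-\lambda\,,\quad\Lambda(s)-s\,,\quad\Lambda'(s)\quad\text{are bounded there.}
\end{equation}
We fix a large $b_0>c$, such that $\re\kappa\ge1$ for $\re\lambda\ge b_0$.

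\begin{lemma}\label{Lmom}
Assume {\rm (A1)}. If $f\in H_0^{2J+5}(0,T;L^2(\partial\Omega))$ steers to a regular target, then
\begin{equation}\label{mom}
m_{j,\nu}:=\frac1{2\pi i}\int_{\re\lambda=b_0}\lambda^\nu\mu(\lambda)^jF(\lambda)\dd\lambda=0\,,\qquad0\le j\le J,\quad\nu=0,1.
\end{equation}
Conversely, if $f\in C_c^\infty$ and all the $m_{j,\nu}$ vanish, then $f$ steers to a regular target.
\end{lemma}

\begin{proof}
Let $D:L^2(\partial\Omega)\to L^2(\Omega)$ be the harmonic extension, which is bounded and injective. Transforming the equations of the Fourier coefficients of $w$ gives $\hat w=A(\mu+A)^{-1}D\hat f$. For real $\omega$ and $\re\lambda\ge b_0$ we have $|\mu+\omega^2|=|\kappa+i\omega||\kappa-i\omega|\ge|\kappa|$, whence $\|A(\mu+A)^{-1}\|\le1+|\kappa|$. Also, $\lambda^{2J+4}F$ is integrable on $\re\lambda=b_0$. So, for fixed $\nu$, the integrals
\begin{equation}\label{vj}
v_j=\frac1{2\pi i}\int_{\re\lambda=b_0}\lambda^\nu\mu^jA(\mu+A)^{-1}DF\dd\lambda\,,\qquad0\le j\le J+1,
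\end{equation}
converge in $L^2(\Omega)$, and
\[
v_0=w^{(\nu)}(T)\,,\qquad v_j=Dm_{j,\nu}-A^{-1}v_{j+1}\,.
\]
If $v_j\in\mathcal D$, the harmonic function $Dm_{j,\nu}$ belongs to $\dom A$, so it is zero. Hence $m_{j,\nu}=0$ and $v_{j+1}=-Av_j\in\mathcal D$, and \eqref{mom} follows by induction. Conversely, if all the moments vanish then $v_0=(-A)^{-j}v_j$ for every $j$.
\end{proof}

Let $\Gamma_b$ be the positively oriented boundary of $\Pi_b$. If $f\in L^2$ vanishes on $(T-\delta,T)$, then
\begin{equation}\label{Fest}
|F(\lambda)|\le Ce^{\delta\re\lambda}\quad(\re\lambda\le0)\,,\qquad|F(\lambda)|\le Ce^{T\re\lambda}\quad(\re\lambda\ge0)\,.
\end{equation}
We claim that in both cases of Theorem~\ref{T1}
\begin{equation}\label{momG}
\int_{\Gamma_c}\lambda^\nu\mu(\lambda)^jF(\lambda)\dd\lambda=0\,,\qquad j\ge0,\quad\nu=0,1.
\end{equation}

In case~1, $F$ decays faster than any power in $\re\lambda\le b_0$. So the line in~\eqref{mom} can be deformed to $\Gamma_c$.

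In case~2, for $y\in\mathbb R$ let $W(y,\cdot)$ be the inverse Laplace transform of $e^{-y\kappa}\hat f$. We expand $\hat w=\hat f\sinh(\kappa(\pi-x))/\sinh(\kappa\pi)$ in a geometric series and obtain
\begin{equation}\label{images}
w(x,t)=W(x,t)+\sum_{n\ge1}\bigl[W(2\pi n+x,t)-W(2\pi n-x,t)\bigr]\,.
\end{equation}
Suppose for a moment that $f$ is any $L^2$ function supported in $[t_1,t_2]$. By~\eqref{bdd} and the Paley--Wiener theorem, $W=0$ for $t-y<t_1$. For $t-y>t_2$ we have
\begin{equation}\label{W}
W(y,t)=\frac1{2\pi i}\int_{\Gamma_c}e^{\lambda t-y\kappa(\lambda)}\hat f(\lambda)\dd\lambda\,,
\end{equation}
which is a smooth function. (Deform the contour when $f\in C_c^\infty$, and pass to the limit.) If $f\in C_c^\infty$, then $W$ is smooth everywhere. A partition of unity now shows that $W$ is smooth near $(y,t)$ whenever $f$ is smooth near $t-y$.

Hence, near $(0,T)$, the sum in~\eqref{images} is finite, smooth and odd in $x$, and the first term is given by~\eqref{W}. Therefore the integral in~\eqref{momG} equals $2\pi i\,\partial_x^{2j}\partial_t^\nu w(0,T)$. This is zero, since the even derivatives of an element of $\mathcal D$ vanish at $x=0$. The claim is proved.

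Taking inner products with elements of $L^2(\partial\Omega)$, we may assume from now on that $f$ is scalar.

\subsection{The proof that the moment conditions~(\ref{momG}) imply $f=0$}\label{S21}

Suppose that $F\not\equiv0$. We reach a contradiction in four steps.

\paragraph{Step 1: a functional equation.}
Put $\phi_\nu(s)=\Lambda(s)^\nu F(\Lambda(s))\Lambda'(s)$. By~\eqref{bdd}, the function $\phi_\nu(s)/s^\nu$ satisfies the estimates~\eqref{Fest}. The substitution $\lambda=\Lambda(s)$ and Cauchy's theorem turn~\eqref{momG} into $\int_{\Gamma_c}s^{2j}\phi_\nu(s)\dd s=0$. So the function
\[
x\mapsto\int_{\Gamma_c}\cos(xs)\,\phi_\nu(s)\dd s\,,
\]
which is holomorphic for $|\im x|<\delta$, vanishes identically. We multiply it by $e^{i\zeta x}$, $\im\zeta>c$, and integrate over $x>0$. Fubini's theorem applies because $|\cos(xs)|\le e^{cx}$ on $\Gamma_c$, and gives
\begin{equation}\label{cauchy}
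\int_{\Gamma_c}\frac{\phi_\nu(s)}{s^2-\zeta^2}\dd s=0\,,\qquad\im\zeta>c\,.
\end{equation}
Now define
\[
a_\nu(z)=\frac1{2\pi i}\int_{\Gamma_b}\frac{\phi_\nu(s)}{s^2-z}\dd s\,,\qquad b>\max\{c,|z|^{1/2}\}\,.
\]
The integral does not depend on $b$, so $a_\nu$ is entire. The choice $b=c+1+|z|^{1/2}$ gives
\begin{equation}\label{order}
|a_\nu(z)|\le Ce^{C|z|^{1/2}}\,.
\end{equation}
By~\eqref{cauchy} and the residue theorem, $2\zeta a_\nu(\zeta^2)=\phi_\nu(\zeta)-\phi_\nu(-\zeta)$ for $\im\zeta>c$.

For large $\im\lambda$ we put $\zeta=\kappa(\lambda)$ and
\[
\sigma(\lambda)=\Lambda(-\kappa(\lambda))=-\lambda+O(1)\,.
\]
After multiplication by $\kappa'(\lambda)$, the last identity becomes
\begin{equation}\label{fe}
a_\nu(\mu)\,\mu'=\lambda^\nu F(\lambda)+\sigma^\nu F(\sigma)\,\sigma'\,,\qquad\nu=0,1.
\end{equation}
We record two consequences. With suitable primitives $G$ of $F$ and $\mathcal A$ of $a_0$,
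\begin{align}
G(\sigma)&=\mathcal A(\mu)-G(\lambda)\,,\label{fe1}\\
a_1(\mu)-\sigma a_0(\mu)&=(\lambda-\sigma)F(\lambda)/\mu'\,.\label{fe2}
\end{align}
By the Paley--Wiener theorem $F$ has strictly positive exponential type. The same is then true of $G$, and in particular $G$ is not a polynomial.

\paragraph{Step 2: $\sigma$ can be continued together with $\mu$.}
From~\eqref{fe},
\[
\sigma=\frac{a_1(\mu)\mu'-\lambda F(\lambda)}{a_0(\mu)\mu'-F(\lambda)}\,.
\]
The denominator equals $F(\sigma)\sigma'$, so it is not identically zero. We follow the path in (A2) up to the first pole $\lambda_*$ of $\mu$, whose order we call $\ell$. The formula continues $\sigma$ meromorphically along the path, and makes it \emph{single valued} in a punctured disc centered at $\lambda_*$. The identities \eqref{fe}--\eqref{fe2} persist. At a pole of $\sigma$ the function $G(\sigma)$ would have an essential singularity. So, by~\eqref{fe1}, $\sigma$ is holomorphic in the punctured disc.

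\paragraph{Step 3: at $\lambda_*$, $\sigma$ is holomorphic or has a pole of order at most $\ell/2$.}
We regard $\sigma$ as a holomorphic function of $u=1/(\lambda-\lambda_*)$, $|u|\ge r_0$. By~\eqref{order} and~\eqref{fe1},
\[
\log|G(\sigma(u))|\le C_0|u|^{\ell/2}\,.
\]
There are $\tau>0$ and arbitrarily large $\rho$ with $\max_{|\zeta|=\rho}|G(\zeta)|>e^{\tau\rho}$. Take such a number $\rho>2\max_{|u|=r_0}|\sigma|$, and define $r$ by $C_0r^{\ell/2}=\tau\rho$. By the maximum principle, for each $t\in[\rho,2\rho]$ there is $\zeta_t$ with $|\zeta_t|=t$ and $|G(\zeta_t)|>e^{\tau\rho}$.

The function $1-\sigma/\zeta_t$ has no zeros on the annulus $r_0\le|u|\le r$, and $|\sigma/\zeta_t|<1/2$ on the inner circle. So it has a holomorphic logarithm on the annulus, whose means over the two boundary circles are equal. Since $|1-\sigma/\zeta_t|\ge\bigl|1-|\sigma|/t\bigr|$, we get
\[
\frac1{2\pi}\int_0^{2\pi}\log\left|1-\frac{|\sigma(re^{i\varphi})|}{t}\right|\dd\varphi\le\log\frac32\,,\qquad\rho\le t\le2\rho\,.
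\]
We average over $t$. The function $y\mapsto\int_1^2\log|1-y/t|\dd t-\log^+y$ is continuous on $[0,+\infty)$ and has a finite limit at infinity, so it is bounded. Hence
\[
\frac1{2\pi}\int_0^{2\pi}\log^+|\sigma(re^{i\varphi})|\dd\varphi\le\log\rho+C\le\frac\ell2\log r+C
\]
for a sequence $r\to+\infty$. Write $\sigma=\sigma_0+O(1)$, where $\sigma_0$ is the entire part of the Laurent series in $u$. The same inequality holds for $\sigma_0$. By subharmonicity, $\max_{|u|=r/2}\log|\sigma_0|=O(\log r)$ along the sequence, so $\sigma_0$ is a polynomial. The inequality then shows that its degree is at most $\ell/2$.

\paragraph{Step 4: the contradiction.}
Suppose that $\sigma$ has a pole at $\lambda_*$. Its order lies strictly between $0$ and $\ell$. In a local coordinate $v$ for which $\mu=v^{-\ell}$, we therefore have $\sigma(v)\not\equiv\sigma(e^{2\pi i/\ell}v)$. We write~\eqref{fe2} at $v$ and at $e^{2\pi i/\ell}v$ and subtract. This shows that $a_0(v^{-\ell})$ is meromorphic at $v=0$, so $a_0$ is a polynomial. Then the right side of~\eqref{fe1} is meromorphic at $\lambda_*$, while the left side has an essential singularity. This is impossible.

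So $\sigma$ is holomorphic at $\lambda_*$, and the right side of~\eqref{fe} is bounded near this point. There $\mu'\to\infty$ and $\mu$ takes every large value. Hence $a_\nu(z)\to0$ as $z\to\infty$, and $a_0=a_1=0$ by Liouville's theorem. Since $\sigma\not\equiv\lambda$, \eqref{fe2} gives $F\equiv0$, a contradiction.

Statements~1 and~2 are proved. Uniqueness follows because the difference of two steering controls steers to the regular target $(0,0)$.\qed

\medskip
\noindent{\bf Remark:}
Let $M(t)=-\int_0^\infty e^{-st}\dd\varrho(s)$ with $\varrho\ge0$. Since $M\in H^2(0,1)$, we have $\int(1+s)\dd\varrho<\infty$. Then (A1) follows from $\lambda\hat M=M(0)+\int s(\lambda+s)^{-1}\dd\varrho(s)$. Here are two cases in which (A2) holds too.
\begin{itemize}
\item Let $M=-\sum a_ne^{-b_nt}$, with $a_n>0$, $0<b_1<b_2<\dots$ and $\sum a_n/b_n<1$. Then $1+\hat M$ changes sign in $(-b_1,0)$.
\item Let $M=-a(1+t)^{-\alpha}$ with $a,\alpha>0$. Then $\varrho$ has density $as^{\alpha-1}e^{-s}/\Gamma(\alpha)$. We continue $1+\hat M$ upwards across the negative axis. By the jump formula for Cauchy integrals, in $\im\lambda>1$ we obtain $1+C_1\lambda^{\alpha-1}e^\lambda+O(1/|\lambda|)$ with $C_1\ne0$. The function $1+C_1\lambda^{\alpha-1}e^\lambda$ has zeros $\zeta_n=2\pi in+O(\log n)$. At $\zeta_n+h$ the continued function tends to $1-e^h$, locally uniformly in $h$. So it has zeros, by Hurwitz's theorem.
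\end{itemize}

\section{The proof of Theorem~\ref{T2}}\label{S3}

Now $\mu=p/q$, and $\kappa$, $\Lambda$, $\sigma$ are meromorphic at infinity. We fix $r\ge1$ such that the zeros of $q$ lie in $|\lambda|<r$. For $f\in H^k_0$ we have $F=O(|\lambda|^{-k})$ in $\re\lambda\le b_0$, so the lines in~\eqref{mom} and~\eqref{vj} can be closed to the left. Thus~\eqref{mom} reads
\begin{equation}\label{momC}
m_{j,\nu}=\frac1{2\pi i}\oint_{|\lambda|=r}\lambda^\nu\mu^jF\dd\lambda=0\,,\qquad0\le j\le J,\quad\nu=0,1.
\end{equation}
Moreover, if $A\Phi=\omega^2\Phi$ and $f\in H^5_0$, then
\begin{equation}\label{coef}
\langle w^{(\nu)}(T),\Phi\rangle=\frac{\omega^2}{2\pi i}\oint\frac{\lambda^\nu\langle DF(\lambda),\Phi\rangle}{\mu(\lambda)+\omega^2}\dd\lambda\,,
\end{equation}
where the circle of integration surrounds the zeros of $p+\omega^2q$. In this section $C$ never depends on $J$.

\subsection{The proof of the lower bound}

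\begin{lemma}\label{Lsmall}
Let $F$ be a scalar entire function which satisfies $|F(\lambda)|\le e^{T|\lambda|}$ and~\eqref{momC}, with $J\ge1$. For every $R$ we have $\max_{|\lambda|\le R}|F|\le C^JJ^{-2\theta J}$, where $C$ depends only on $\mu$, $T$ and $R$.
\end{lemma}

Statement~1 is a consequence of this lemma. Choose $\Phi$ and $\nu$ such that the left side of~\eqref{coef} is not zero for the given target. Let $f\in H^k_0$, $k\ge7$, be a steering control, and let $J=\lfloor(k-5)/2\rfloor$. The function $\langle DF,\Phi\rangle$ satisfies~\eqref{momC} and is bounded by $C\|f\|_{L^2}e^{T|\lambda|}$. So \eqref{coef} gives $1\le C^JJ^{-2\theta J}\|f\|_{L^2}$, as required. For $k<7$ we only need $E_k>0$, which follows from continuous dependence on $f$.

It is enough to prove the lemma for large $J$ and large $R$.

\paragraph{Step 1: the case $N\le2$.}
Suppose that $F=q^{j-1}F_1$ with $F_1$ entire and $1\le j\le J$. Then $\mu^jF=p^jF_1/q$ is the sum of an entire function and of $q_1/q$, where $q_1$ is a polynomial of degree less than $N$. By~\eqref{momC}, $q_1/q=O(\lambda^{-3})$ at infinity. As $N\le2$, this forces $q_1=0$, and so $q$ divides $F_1$. By induction, $F/q^J$ is entire. On $|\lambda|=J$ it is bounded by $e^{TJ}(J/2)^{-NJ}$, and the maximum principle gives the lemma.

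\paragraph{Step 2: an estimate on a Riemann surface, for $N\ge3$.}
The germ $\sigma$ at infinity satisfies $\mu\circ\sigma=\mu$ and $\sigma\circ\sigma={\rm id}$. In particular it is algebraic. Let $X$ be its compact Riemann surface, on which $\lambda$, $\sigma$ and $z=\mu(\lambda)=\mu(\sigma)$ are meromorphic functions. Over a finite regular value of $\mu$, the function $z$ is a local coordinate, and a point of $X$ is determined by the pair $(\lambda,\sigma)$ of distinct zeros of $p-zq$. Thus $N+2\le\deg z\le(N+2)(N+1)$. The original germ defines a point $x_\infty\in X$, where $z$ has a double pole. The other poles of $z$ have total order $N_*$, with $0<N_*\le N^2+3N$.

Let $G_\nu$ be the primitive of $\lambda^\nu F$ whose sum over the zeros of $q$ vanishes. Let $\mathcal A_\nu(z)$ be the sum of $G_\nu$ over the zeros of $p-zq$, which is an entire function. (Zeros are counted with multiplicity.) The function
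\[
H_\nu=\mathcal A_\nu(z)-G_\nu(\lambda)-G_\nu(\sigma)
\]
is holomorphic on $X_0=\{z\ne\infty\}$. The zeros of $p-zq$ are $O(1+|z|^{1/2})$, so $|H_\nu|\le Ce^{C|z|^{1/2}}$. Near $x_\infty$, the zeros other than $\lambda$ and $\sigma$ are those in the disc of radius $r$. The residue theorem and an integration by parts give
\[
H_\nu=\frac1{2\pi i}\oint_{|\zeta|=r}G_\nu(\zeta)\dd\log\Bigl(1-\frac{\mu(\zeta)}z\Bigr)=\sum_{j\ge1}\frac{m_{j,\nu}}{jz^j}=O(z^{-J-1})\,,
\]
where $m_{j,\nu}$ denotes the integral in~\eqref{momC} for every $j$.

On a compact Riemann surface there is a harmonic function with finitely many prescribed logarithmic singularities, provided that their coefficients have sum zero~\cite{FK}. So there is a harmonic function $h$ on $X_0$ such that $h=\log|z|+O(1)$ at $x_\infty$, and $h=-(2/N_*)\log|z|+O(1)$ at the other poles of $z$.

The subharmonic function $\log|H_\nu|+Jh$ tends to $-\infty$ at $x_\infty$. We remove from $X$ the neighborhoods $\{|z|>J^2\}$ of the other poles and apply the maximum principle:
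\[
\log|H_\nu|+Jh\le CJ-\frac4{N_*}J\log J\,.
\]
We have $4/N_*\ge2\theta$. Let us call a quantity \emph{small} if it is bounded by $C^JJ^{-2\theta J}$. We have shown that $H_\nu$ is small on each compact subset of $X_0$.

\paragraph{Step 3: from $H_\nu$ to $F$.}
For large $R$, the compact set $\mu(\{|\zeta|=R\})$ consists of finite regular values of $\mu$. Put $\psi=F/\mu'$. By Cauchy's estimates,
\begin{equation}\label{small}
\frac{{\rm d}H_\nu}{{\rm d}z}=\mathcal A_\nu'(z)-\lambda^\nu\psi(\lambda)-\sigma^\nu\psi(\sigma)\quad\text{is small over this set.}
\end{equation}

Suppose first that $\sigma$ is a multivalued function of $\lambda$, and let $|\zeta|=R$. Since $\sigma$ is nonconstant, $X$ contains a point $(\lambda,\zeta)$. It also contains a point $(\lambda,\zeta')$ with $\zeta'\ne\zeta$. By~\eqref{small}, $\zeta^\nu\psi(\zeta)-\zeta'^\nu\psi(\zeta')$ is small for $\nu=0,1$. Hence $(\zeta-\zeta')\psi(\zeta)$ is small. By compactness $|\zeta-\zeta'|$ is bounded below, and so $F(\zeta)$ is small.

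Otherwise $\sigma$ is a rational involution, and so $\sigma=-\lambda+{\rm const}$. Then $\mu'(\sigma)=-\mu'(\lambda)$, the functions $Y_\nu=\lambda^\nu F(\lambda)-\sigma^\nu F(\sigma)$ are entire, and the expression in~\eqref{small} is $\mathcal A_\nu'(\mu)-Y_\nu/\mu'$. Given $|\zeta|=R$, choose $\zeta'$ close to a zero of $q$ with $\mu(\zeta')=\mu(\zeta)$. Near a pole $|\mu'|\ge|\mu|$, so for large $R$ we have $|\mu'(\zeta')|\ge|\mu(\zeta)|\ge2|\mu'(\zeta)|$. Therefore
\[
|Y_\nu(\zeta)|\le\tfrac12|Y_\nu(\zeta')|+\text{a small quantity}.
\]
By the maximum principle, $Y_\nu$ is small on $|\zeta|=R$. Since $Y_1-\sigma Y_0=(\lambda-\sigma)F$, so is $F$. This proves Lemma~\ref{Lsmall}.

\subsection{The proof of the upper bound}

For the string, \eqref{coef} shows that we must solve the moment problem
\begin{equation}\label{mp}
I_{n,\nu}(F):=\frac1{2\pi i}\oint\frac{\lambda^\nu F(\lambda)}{\mu(\lambda)+n^2}\dd\lambda=y_{n,\nu}\,,\qquad n\ge1,\quad\nu=0,1.
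\end{equation}
The data $y_{n,\nu}$ decay faster than any power of $n$. We may use complex controls and take the real part at the end. We look for a solution $F$ which is divisible by $q^J$.

\paragraph{Step 1: a biorthogonal sequence.}
Let $\rho=\max_{|\lambda|=r}|\mu|$. For large $n$, the polynomial $p+n^2q$ has $N$ zeros in $|\lambda|<r$ and two further simple zeros
\[
\lambda_{\pm n}=\Lambda(\pm in)=\pm in+\gamma+O(1/n)\,,\qquad\gamma=M(0)/2\,.
\]
The sequence $\{e^{\lambda_nt}\}$ is quadratically close in $L^2(0,2\pi)$ to the Riesz sequence $\{e^{\gamma t}e^{int}\}$. So it becomes a Riesz sequence once finitely many terms are removed~\cite[Ch.~3]{Book}. We fix $n_0$ such that these properties hold for $|n|\ge n_0$, together with $n^2>2\rho$ and $|\lambda_n|\ge3r$. Then there is a bounded sequence $\{\beta_n\}$ in $L^2(0,2\pi)$ such that
\[
B_n(\lambda)=\int_0^{2\pi}e^{\lambda t}\beta_n(t)\dd t\quad\text{satisfies}\quad B_n(\lambda_m)=\delta_{nm}\,,\qquad|n|,|m|\ge n_0\,.
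\]

Put $Q=\prod_{n=1}^{n_0}(p+n^2q)$ and $L=NJ+\deg Q$. The factors of $Q$ are pairwise coprime. Also, $Q$ does not vanish at the zeros of $q$, nor at $\lambda_n$ for $|n|>n_0$.

Choose $\delta\in(0,T-2\pi)$ such that $|e^{\lambda t}-1|\le1/2$ for $0\le t\le\delta$ and $\lambda$ near the zeros of $Q$. Fix a probability density $\chi\in C_c^\infty(0,\delta)$ and put
\[
K(\lambda)=\Bigl(\int_0^\delta e^{\lambda t/L}\chi(t)\dd t\Bigr)^L.
\]
This is again the transform of a probability density in $C_c^\infty(0,\delta)$. So $|K|\ge1/2$ near the zeros of $Q$, and on each fixed vertical strip
\begin{equation}\label{K}
|K(\lambda)|\le C\,,\qquad(1+|\lambda|)^L|K(\lambda)|\le(CL)^L\,.
\end{equation}
For $|n|>n_0$ define
\[
F_n(\lambda)=\frac{Q(\lambda)q(\lambda)^J}{Q(\lambda_n)q(\lambda_n)^J}\,B_n(\lambda)\,K(\lambda-\lambda_n)\,.
\]
This function corresponds to a control $f_n\in C_c^\infty(0,T)$. We have $F_n(\lambda_m)=\delta_{nm}$ for $|m|>n_0$, and $I_{m,\nu}(F_n)=0$ for $1\le m\le n_0$.

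The fraction is bounded by $(1+C|\lambda-\lambda_n|)^L$. On $|\lambda|=r$ we also have $|q(\lambda)|\le(2r)^N\le|q(\lambda_n)|$. From~\eqref{K}, the rapid decay of $K$ and Plancherel's theorem we get
\begin{equation}\label{fn}
\|f_n\|_{L^2}\le C^JJ^{NJ}\,,\qquad\max_{|\lambda|=r}|F_n|\le C\,,\qquad\|f_n\|_{H^{2J+1}}\le C_J|n|^{2J+1}\,.
\end{equation}
The constants are independent of $n$, and only $C_J$ depends on $J$.

\paragraph{Step 2: the equations with $n\le n_0$.}
The number $I_{n,\nu}(F)$ depends only on $F$ modulo $p+n^2q$. Since $1/(\mu+n^2)=\lambda^{-2}+O(\lambda^{-3})$, the pair $(I_{n,0},I_{n,1})$ maps the polynomials of degree at most one onto $\mathbb C^2$. By the Chinese remainder theorem, some polynomial $S_0$ solves~\eqref{mp} for $n\le n_0$.

Let $B_0$ be obtained from $B_{n_0}$ by dividing out completely its zeros at the zeros of $Q$. By the Paley--Wiener theorem, $B_0$ is still the transform of an element of $L^2(0,2\pi)$. Let $S$ be the Hermite interpolation polynomial of $S_0/(q^JB_0K)$ at the zeros of $Q$. Its degree is less than $\deg Q$, and its coefficients are bounded by $C^J$ by Cauchy's estimates.

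The function $F_0=Sq^JB_0K$ solves~\eqref{mp} for $n\le n_0$, and vanishes at $\lambda_n$ for $|n|>n_0$. It corresponds to a control $f_0\in C_c^\infty(0,T)$, and by~\eqref{K}
\begin{equation}\label{f0}
\|f_0\|_{L^2}\le C^JJ^{NJ}\,,\qquad\max_{|\lambda|=r}|F_0|\le C^J\,.
\end{equation}

\paragraph{Step 3: the equations with $n>n_0$.}
Let $F=F_0+\sum_{|n|>n_0}\alpha_nF_n$ with $\alpha=\{\alpha_n\}\in l^1$. The equations with $n\le n_0$ remain satisfied. The others read
\begin{equation}\label{sys}
\frac{\lambda_n^\nu\,\alpha_n}{\mu'(\lambda_n)}+\frac{\lambda_{-n}^\nu\,\alpha_{-n}}{\mu'(\lambda_{-n})}=y_{n,\nu}-\frac1{2\pi i}\oint_{|\lambda|=r}\frac{\lambda^\nu F}{\mu+n^2}\dd\lambda\,.
\end{equation}
Expand the last integrand in powers of $\mu/n^2$. The terms of order at most $J$ are entire, because $q^J$ divides $F$. So the integral is bounded by $Cn^{-4}(\rho/n^2)^J\max_{|\lambda|=r}|F|$, and the same holds with any $F_m$ in place of $F$. The inverse of the $2\times2$ matrix on the left of~\eqref{sys} has norm $O(n)$. Thus \eqref{sys} takes the form $\alpha=\alpha^0+\mathcal K\alpha$, with $\mathcal K$ linear and
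\begin{align*}
|(\mathcal K\alpha)_n|&\le C|n|^{-3}(\rho/n^2)^J\|\alpha\|_{l^1}\,,\\
|\alpha^0_n|&\le C|n|\bigl(|y_{|n|,0}|+|y_{|n|,1}|\bigr)+C^J|n|^{-3}(\rho/n^2)^J\,.
\end{align*}
Since $\rho/n^2<1/2$, for large $J$ the norm of $\mathcal K$ in $l^1$ is at most $1/2$. We obtain a solution with $\|\alpha\|_{l^1}\le C^J$, and with $\alpha_n=O(|n|^{-2J-3})$ for fixed $J$.

By~\eqref{fn} and~\eqref{f0}, the series $f=f_0+\sum\alpha_nf_n$ converges in $H_0^{2J+1}(0,T)$ and $\|f\|_{L^2}\le C^JJ^{NJ}$. The choice $J=\lfloor k/2\rfloor$ proves statement~2 for large $k$. The remaining values are covered because $E_k$ is nondecreasing.\qed

\section{The proof of Theorem~\ref{T3}}\label{S4}

Here $F$ is given, and we solve the moment conditions for the unknown $\Lambda$.

The function $F$ has exponential type and tends to zero at both ends of the imaginary axis. So it has a zero, by Hadamard's theorem. Choose $r$ such that $F$ has a zero in $|s|<r$ and none on $|s|=r$.

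Let $\mathcal W$ be the real Banach algebra of the series $\sum_{n\in\mathbb Z}u_ns^n$ with real coefficients and $\sum|u_n|r^n<\infty$. It contains $F$ and $1/F$. Let $P$ be the projection which retains the powers $n\le-2$, and let $P_e$ retain the even ones among them. With $G_\nu(\lambda)=\int_0^\lambda\zeta^\nu F(\zeta)\dd\zeta$, define the smooth map
\[
\Psi:P\mathcal W\to P\mathcal W\,,\qquad\Psi(u)=P_eG_0(s+u)+s^{-1}P_eG_1(s+u)\,.
\]
We have $\Psi(0)=0$ and
\[
\Psi'(0)u=P_e(Fu)+s^{-1}P_e(sFu)=P(Fu)\,.
\]
Since $F$ contains no negative powers, $v\mapsto P(v/F)$ is a bounded right inverse of $\Psi'(0)$. The null space of $\Psi'(0)$ is not trivial. Indeed it contains $1/(s\,q_0(s))$, where $q_0$ is a real polynomial of degree one or two which divides $F$ and has its zeros in $|s|<r$. By the implicit function theorem, there is $u\ne0$ with $\Psi(u)=0$.

Put $\Lambda(s)=s+u(s)$, which is holomorphic for $|s|>r$ and continuous for $|s|\ge r$. Separating even and odd powers in $\Psi(u)=0$ gives $P_eG_\nu(\Lambda)=0$ for $\nu=0,1$. Hence, on every large circle,
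\begin{equation}\label{last}
\oint s^{2j}\dd G_\nu(\Lambda(s))=-2j\oint s^{2j-1}G_\nu(\Lambda(s))\dd s=0\,,\qquad j\ge0\,.
\end{equation}

Let $\kappa$ be the inverse of $\Lambda$ near infinity, and let $\mu=\kappa^2$. Then $\mu=\lambda^2+O(1/\lambda)$ and $\mu\not\equiv\lambda^2$, so $\mu$ is not a polynomial. Near infinity we have a convergent expansion $\lambda^2/\mu-1=\sum_{n\ge2}M_n\lambda^{-n-1}$ with real coefficients. This is the Laplace transform of
\[
M(t)=\sum_{n\ge2}M_n\frac{t^n}{n!}\,,
\]
which is entire of exponential type and satisfies (A1).

For this kernel, we close the line in~\eqref{mom} to the left and substitute $\lambda=\Lambda(s)$. By~\eqref{last}, all the $m_{j,\nu}$ vanish. Lemma~\ref{Lmom} shows that $f$ steers the string to a regular target.\qed

\end{document}
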